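# Online bi-clustering in polynomial time: regret and the size of the Voronoi diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The entries of a deterministic matrix, or of a $d$-way array, are predicted over $T$ rounds under the square loss. The benchmark clusters the features of mode $j$, which lie in $\mathbb R^{m_j}$, around $k_j$ centers. The order $d$ and the dimensions $m_j$ are fixed, and the features come from known sets of size at most $n$. With unlimited computation, the minimax regret is $\prod_j k_j$ up to a logarithm. We give a polynomial-time forecaster with regret $O(\prod_j k_j^{\lceil m_j/2\rceil}\log nT)$. Under the hypergraphic planted clique conjecture, this is optimal up to the logarithm when all $k_j$ equal $k$ and $n,T$ are large enough powers of $k$. Under the ordinary planted clique conjecture, the minimax regret is attainable in polynomial time, up to logarithms, exactly when all $m_j\le2$. We also prove a trade-off between time and regret. For $d=1$ its exponent is optimal under a subexponential planted hypothesis.

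## 1 Introduction

Bi-clustering summarizes a data matrix by grouping its rows and its columns at the same time. In a recommender system, customers and products are described by feature vectors, and a rating is predicted from the cluster of the customer and the cluster of the product. Loustau [19] studied this problem for individual sequences, with clusters given by the Voronoi cells of unknown codebooks of unknown sizes. His forecaster averages over all codebooks under a sparsity prior. In this paper we ask what regret remains possible when the running time must be polynomial, however many clusters there are.

Fix $d\ge1$ and dimensions $m_1,\dots,m_d$. Constants $C,c>0$ depend only on these integers, as do the degrees of our polynomial running times. The forecaster is given *catalogues* $\mathcal X_j\subset\mathbb Q^{m_j}$ of at most $n$ points, where $n\ge2$. For $d=2$ they hold the features of the rows and of the columns. At each round $t=1,\dots,T$:

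- an input $x_t\in\mathcal X_1\times\dots\times\mathcal X_d$ is revealed, and the forecaster announces $\hat y_t\in\mathbb R$;
- an output $y_t\in[0,1]$ is revealed, and the forecaster loses $(y_t-\hat y_t)^2$.

Features and outputs have at most $b$ bits. *Polynomial time* means polynomial in $n$, $T$ and $b$.

For a codebook $\mathbf c=(c_1,\dots,c_k)$ in $\mathbb R^m$, let $z_{\mathbf c}(x)$ be the index of the center nearest to $x$, with ties going to the smallest index. Let $\mathcal F(k_1,\dots,k_d)$ be the set of rules

$$f(x)=\Theta\big(z_{\mathbf c_1}(x_1),\dots,z_{\mathbf c_d}(x_d)\big),\tag{1.1}$$

where $\mathbf c_j$ has at most $k_j$ centers in $\mathbb R^{m_j}$ and $\Theta$ is any table with values in $[0,1]$. We write $\mathcal F(k)$ when all $k_j=k$. The regret against a class is the maximum over its rules of

$$\Delta(f):=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-f(x_t))^2 .$$

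Theorem 2 of [19] states an asymptotic regret bound of order $\sum_j m_jk_j\log T$. Its benchmark replaces each entry of $\Theta$ by the running mean of the outputs in the cell. Learning these means costs a further $O(\prod_jk_j\log T)$. For a bound that is uniform over sequences, the features must be restricted in some way. With arbitrary real features, a binary search driven by fair coins forces expected regret $T/4$ against two centers on the line [18]. With catalogues, the minimax regret is $\prod_jk_j$ up to a factor $\log nT$ (see Section 3).

Our main result is that polynomial time changes the exponents. Put

$$r_j:=\lceil m_j/2\rceil,\qquad R:=r_1+\dots+r_d .$$

For a given forecaster, let $\mathcal V_a(k)$ be its largest expected regret against $\mathcal F(k)$, over all catalogues and sequences with $n,T,b\le k^a$. Section 3 recalls the planted clique conjecture $\mathcal H(R)$ for $R$-uniform hypergraphs. The case $\mathcal H(2)$ is the usual conjecture for graphs.

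**Theorem 1**

*(i) Let $R\ge2$ and $a>2R$. A deterministic polynomial-time forecaster achieves $\mathcal V_a(k)=O(k^R\log k)$. Under $\mathcal H(R)$, no randomized polynomial-time forecaster achieves $\mathcal V_a(k)=o(k^R)$.*

*(ii) Assume $\mathcal H(2)$. A polynomial-time forecaster with regret at most $\prod_jk_j\cdot\mathrm{polylog}(nT)$ for all $k_1,\dots,k_d$ exists if and only if $\max_jm_j\le2$.*

The Voronoi diagram of $k$ points in $\mathbb R^m$ has $km$ parameters, but it can have $\Theta(k^{\lceil m/2\rceil})$ faces [16]. Under the conjecture, an efficient forecaster pays for the faces. For a matrix whose row and column features are three-dimensional, the minimax regret is $k^2$ and the best polynomial-time regret is $k^4$, up to logarithms.

The computational side of this problem has been approached in several ways. For online clustering, [17] implements the mixture over codebooks by a Markov chain, without a bound on its mixing time. The algorithms of [9] are exponential in $k$, and the hardness result there uses the fact that the learner must output a codebook. Our forecasters only output a number, so that argument does not apply. Efficient algorithms for online matrix prediction [14], including block matrices with side information [15], have regret bounds that grow like $\sqrt T$. Nearest neighbor partitions are learned efficiently in [12], where the index of the nearest center is observed. We know of no earlier determination of the polynomial-time regret for the rules (1.1).

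The proofs build on known tools. The algorithm aggregates sleeping experts [11, 5], which [3] applied to rectangular partitions. Its analysis uses shallow cuttings [4, 7, 8, 23]. Reductions from planted clique to statistical problems go back to [2, 22]. The hypergraph version was used for tensor clustering in [21] and for a different online problem in [1]. Our link between the two sides is a fixed configuration of features in which $O(k)$ centers per mode can isolate *any* $k\times\dots\times k$ block of a much larger $R$-way array (Lemma 2). It is modelled on products of polygons, a classical example of polytopes with many vertices.

Section 2 presents the algorithm and a regret bound for each time budget. Section 3 states the lower bounds, and Section 4 concludes. Sections 5 and 6 contain the remaining proofs and the auxiliary lemmas.

## 2 A local algorithm and its sparsity regret bound

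We replace the mixture over whole codebooks by a mixture over small codebooks, each responsible for one simplex. An integer $1\le\ell\le n$ limits their size. Taking $\ell=1$ gives polynomial time.

### 2.1 The algorithm

Let $1\le s\le\ell$. Consider affine functions $u_0,\dots,u_{m_j}$ and $h_1,\dots,h_s$ on $\mathbb R^{m_j}$. We require that no $u_i$ vanishes on $\mathcal X_j$, and that no two $h_i$ agree at a point of $\mathcal X_j$. They define a *local codebook* $\phi:\mathcal X_j\to\{0,\dots,s\}$ by

$$\phi(x)=\begin{cases}\arg\max_{i\le s}h_i(x)&\text{if }u_0(x),\dots,u_{m_j}(x)>0,\\0&\text{otherwise.}\end{cases}$$

Let $\Phi_j(s)$ be the set of these maps. The map $\phi$ is determined by the signs of at most $n(s^2+m_j+1)$ linear forms in $(m_j+1)(s+m_j+1)$ coefficients. Since $N$ hyperplanes cut $\mathbb R^D$ into at most $(N+1)^D$ open cells,

$$|\Phi_j(s)|\le n^{Cs}.\tag{2.1}$$

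The set $\Phi_j(s)$ can be listed in time $n^{Cs}\mathrm{poly}(b)$. To do so, add the linear forms one at a time and test both signs by linear programming.

An *expert* is a tuple $\vec\phi=(\phi_1,\dots,\phi_d)$ of local codebooks. We use the sparsity prior

$$\pi(\vec\phi):=\prod_{j=1}^d\ \sum_{s=1}^{\ell}\frac{2^{-s}\,\mathbf 1\{\phi_j\in\Phi_j(s)\}}{|\Phi_j(s)|},\tag{2.2}$$

which has total mass at most one. Write $\vec\phi(x)=(\phi_1(x_1),\dots,\phi_d(x_d))$. The expert is *awake* at round $t$ if no coordinate of $\vec\phi(x_t)$ is zero. It then proposes the mean $g_t(\vec\phi)$ of the outputs $y_u$ with $u<t$ and $\vec\phi(x_u)=\vec\phi(x_t)$. An empty mean is set to $1/2$. Some expert is always awake, since all the $u_i$ may be constant.

Starting from $w_1=\pi$, each round has two steps:

- Predict the weighted mean of the awake experts,
$$\hat y_t=\frac{\sum_{\vec\phi\text{ awake}}w_t(\vec\phi)\,g_t(\vec\phi)}{\sum_{\vec\phi\text{ awake}}w_t(\vec\phi)}.$$
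- Multiply the weight of each awake expert by $\exp\big(\tfrac12(y_t-\hat y_t)^2-\tfrac12(y_t-g_t(\vec\phi))^2\big)$, and leave the other weights unchanged.

**Proposition 1** *For every sequence, every expert with $\phi_j\in\Phi_j(s_j)$ and every table $\Theta$,*

$$\sum_{t:\ \vec\phi\text{ awake}}\Big[(y_t-\hat y_t)^2-\big(y_t-\Theta(\vec\phi(x_t))\big)^2\Big]\le2\log\frac1{\pi(\vec\phi)}+(1+\log T)\prod_{j=1}^ds_j .$$

**Proof.** We follow the usual argument for sleeping experts [11, 5]. For $y\in[0,1]$, the map $v\mapsto e^{-(y-v)^2/2}$ is concave on $[0,1]$. By Jensen's inequality the total weight never increases, so $w_{T+1}(\vec\phi)\le1$. Taking logarithms, the regret to $g_t(\vec\phi)$ on the awake rounds is at most $2\log(1/\pi(\vec\phi))$.

Next let $v_1,\dots,v_N\in[0,1]$ have running means $\bar v_u$, with $\bar v_0=1/2$. By induction, $\min_\theta\sum_u(v_u-\theta)^2=\sum_u(1-1/u)(v_u-\bar v_{u-1})^2$. Hence

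$$0\le\sum_{u=1}^N(v_u-\bar v_{u-1})^2-\min_\theta\sum_{u=1}^N(v_u-\theta)^2\le1+\log N.\tag{2.3}$$

Apply (2.3) in each of the at most $\prod_js_j$ cells of the expert. ∎

Finite precision is enough. If $\hat y_t\in[0,1]$ is computed within $t^{-2}$, the total weight stays below $e^2$, which adds at most $4$ to the bound.

### 2.2 Sparsity regret bounds

Proposition 1 holds for all experts at once, so it can be summed over any partition of the inputs. The next lemma supplies the partition. It is a form of the shallow cutting lemma [4, 23], and Section 6.1 proves the version that we need.

**Lemma 1** *Let $\mathcal X\subset\mathbb R^m$ be finite, let $\mathbf c$ have $k$ centers, and let $1\le s\le k$ be an integer.*

*(a) There are affine functions $h_1,\dots,h_k$, with distinct values at each point of $\mathcal X$, such that $z_{\mathbf c}=\arg\max_ih_i$ on $\mathcal X$.*

*(b) The set $\mathcal X$ is covered by at most $C_m(k/s)^{\lceil m/2\rceil}$ disjoint open simplices whose facet hyperplanes avoid $\mathcal X$. On the points of $\mathcal X$ in any one simplex, $z_{\mathbf c}$ takes at most $s$ values.*

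**Theorem 2** *For $1\le\ell\le n$, the algorithm runs in time $n^{C\ell}\,\mathrm{poly}(T,b)$. For every sequence, all $k_1,\dots,k_d$ and every $f\in\mathcal F(k_1,\dots,k_d)$,*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\sum_{t=1}^T(y_t-f(x_t))^2+C\log(nT)\prod_{j=1}^dk_j\max\Big(1,\frac{k_j}{\ell}\Big)^{r_j-1}.\tag{2.4}$$

The algorithm uses neither $T$ nor the $k_j$, and no margin around the cell boundaries is assumed. By the left inequality in (2.3), the bound also holds against the running-mean forecasters of [19].

For $\ell=1$ the penalty is $C\prod_jk_j^{r_j}\log nT$. For $\ell=n$ it is $C\prod_jk_j\log nT$, since unused centers can be discarded.

**Proof.** The running time follows from (2.1). The penalty increases with each $k_j$, so we may assume that $\mathbf c_j$ has exactly $k_j$ centers. Apply Lemma 1 to $\mathcal X_j$ and $\mathbf c_j$ with $s_j=\min(\ell,k_j)$.

Each simplex gives a local codebook in $\Phi_j(s_j)$. Its $u_i$ are the facet inequalities of the simplex. Its $h_i$ are $s_j$ of the functions from part (a), including all those that win at a point of $\mathcal X_j$ in the simplex.

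Taking products over $j$ gives at most $C\prod_j(k_j/s_j)^{r_j}$ experts. Exactly one of them is awake at each round, and on its awake rounds $f(x_t)$ is a function of $\vec\phi(x_t)$. By Proposition 1, (2.1) and (2.2), each of these experts contributes at most

$$C\sum_js_j\log n+(1+\log T)\prod_js_j\le C\log(nT)\prod_js_j$$

to $\Delta(f)$. Summing gives (2.4). ∎

For $\ell=1$, the catalogues can be replaced by a bound on the precision of the features.

**Corollary 1** *Suppose that the features are integer vectors with coordinates at most $2^b$ in absolute value, $b\ge1$, and are only revealed online. There is a forecaster, running in time polynomial in the length of its input, whose regret against every $\mathcal F(k_1,\dots,k_d)$ is at most $C(b+\log T)\prod_jk_j^{r_j}$.*

**Proof.** Take $\ell=1$, and replace (2.2) by the law under which all coefficients of all the $u_i$ are independent and uniform on $[-1,1]$. At round $t$, the observed features define $t$ hyperplanes in the coefficient cube of each $u_i$. The density of $w_t$ with respect to the prior, the awake status and the proposal are constant on products of cells of these arrangements. There are $O(t^{C})$ such products. Their volumes can be computed in polynomial time, because the dimension is fixed.

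Apply Lemma 1 with $s=1$ to the whole grid $\{-2^b,\dots,2^b\}^m$, where $m=m_j$. Let $u$ define a facet of one of the simplices. The system $\operatorname{sign}(u(x))\,u'(x)\ge1$, with $x$ ranging over the grid, is feasible in the affine function $u'$. By Cramer's rule it has a vertex solution with coefficients at most $W=(m+1)!\,2^{mb}$ in absolute value.

Changing each coefficient of $u'/(2W)$ by less than $(2W(m+1)2^b)^{-1}$ preserves all its signs on the grid. So each expert used in the proof of Theorem 2 coincides on the grid with a set of experts of prior mass at least $2^{-Cb}$. This set has final weight at most one. Proposition 1 therefore holds with $2^{-Cb}$ in place of $\pi(\vec\phi)$, and we sum as before. ∎

## 3 Minimax regret under a time constraint

Without a time constraint, the case $\ell=n$ of Theorem 2 is optimal up to the logarithm, provided $n\ge\max_jk_j$ and at least $\prod_jk_j$ rounds are allowed. To see this, take $k_j$ points in mode $j$, each its own center. Present every entry once, with a fair coin as output. The best rule has zero loss, so the expected regret is at least $\frac14\prod_jk_j$.

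As in [19], our other lower bounds also replace the worst sequence by a random one. The outputs now contain a structure that a rule of $\mathcal F(k)$ can exploit but that is hard to find.

Let $\mathbb G_R(N,\kappa,\mu)$ be the following random hypergraph on $N$ vertices. Draw a uniform set $A$ of $\kappa$ vertices. Each set of $R$ vertices is then a hyperedge independently, with probability $(1+\mu)/2$ if it lies in $A$ and $1/2$ otherwise. A test, which knows the parameters, *detects* this model if it distinguishes it from $\mathbb G_R(N,\kappa,0)$ with both error probabilities tending to zero as $N\to\infty$.

In all the results below, the forecaster may be randomized, and it may be told $k$ and the whole sequence of inputs in advance.

### 3.1 Polynomial time

We use the hypergraphic planted clique conjecture [20, 21] in the following weak form.

**Hardness assumption $\mathcal H(R)$:** *For every $\beta\in(0,1/2)$, no randomized polynomial-time test detects $\mathbb G_R(N,\lceil N^\beta\rceil,1)$.*

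**Theorem 3** *Let $R\ge2$ and assume $\mathcal H(R)$.*

*(i) If $a>2R$, every polynomial-time forecaster has $\limsup_{k\to\infty}\mathcal V_a(k)/k^R>0$.*

*(ii) Let $d=1$, $1<a\le2R$ and $\varepsilon>0$. Every polynomial-time forecaster satisfies, for infinitely many $k$,*

$$\mathcal V_a(k)\ge k^{\,1+(a-1)\frac{R-1}{2R-1}-\varepsilon}.$$

*(iii) Let $a>2R$. Suppose that we observe $T$ independent copies of a pair $(X,Y)$, where $X$ lies in the product of the catalogues, $Y\in\{0,1\}$, and $f(x)=\mathbb E[Y\mid X=x]$ belongs to $\mathcal F(k)$. No polynomial-time estimator $\hat f$ satisfies*

$$T\cdot\mathbb E\big(\hat f(X)-f(X)\big)^2=o(k^R)$$

*uniformly over such problems with $n,T,b\le k^a$.*

Part (ii) shows that, for one mode, the regret is polynomially larger than $k$ as soon as the horizon is. Part (iii) shows that the difficulty is already present in well-specified regression. It is tight up to a logarithm. Indeed, averaging the $T$ successive predictors of Theorem 2 gives risk at most $Ck^R\log(nT)/T$, by Jensen's inequality.

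When some $m_j\ge3$, part (i) also holds against the running-mean benchmark of [19]. By (2.3), the two benchmarks differ by at most $k^d(1+\log T)$, which is then $o(k^R)$.

**Proof of Theorem 1.** Part (i) combines Theorem 2 for $\ell=1$ with Theorem 3(i). In part (ii), Theorem 2 gives the forecaster when all $m_j\le2$. Suppose instead that some $m_j\ge3$. Restrict that mode to a three-dimensional subspace, and give every other mode one feature and one center. We would obtain regret $k\,\mathrm{polylog}(nT)$ for $d=1$ and $m_1=3$. This contradicts Theorem 3(i) with $R=2$. ∎

### 3.2 Subexponential time

A weak planted bias can be detected by searching over vertex sets of size about $\mu^{-2/(R-1)}$, up to logarithms. The next assumption says that this search is essentially optimal. It is the Bernoulli counterpart of the trade-off for sparse PCA and sparse tensor PCA, for which [10, 6] give algorithms and low-degree evidence.

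**Hardness assumption $\mathcal H'(R)$:** *Let $\beta\in(0,1/2)$, $0<\alpha'<\alpha<1$, $\kappa=\lceil N^\beta\rceil$ and $\mu^2=\kappa^{-\alpha(R-1)}$. No randomized test running in time $\exp(O(\kappa^{\alpha'}))$ detects $\mathbb G_R(N,\kappa,\mu)$.*

**Theorem 4** *Let $R\ge2$, $a>2R$, $\alpha\in(0,1)$ and $\varepsilon>0$, and assume $\mathcal H'(R)$. If a forecaster runs in time $\exp(k^{\alpha+o(1)})$ when $n,T,b\le k^a$, then for infinitely many $k$,*

$$\mathcal V_a(k)\ge k^{R-\alpha(R-1)-\varepsilon}.$$

For $d=1$, Theorem 2 with $\ell=\lceil k^\alpha\rceil$ has this running time and regret $O(k^{R-\alpha(R-1)}\log k)$. So, under $\mathcal H'(R)$, the optimal exponent falls linearly from $\lceil m_1/2\rceil$ to $1$ as $\alpha$ goes from $0$ to $1$.

The same lower curve holds unconditionally in a restricted model, that of low-degree estimation [26]. A forecaster has *degree $D$* if, for each input sequence and random seed, $\hat y_t$ is a polynomial of degree at most $D$ in $y_1,\dots,y_{t-1}\in\{0,1\}$.

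**Theorem 5** *Let $R\ge2$, $D\ge1$ and $k\ge C$. Every forecaster of degree $D$ satisfies*

$$\mathcal V_{2R}(k)\ge c\,k^R/D^{R-1}.$$

## 4 Conclusion

Under planted clique assumptions, the regret of efficient online bi-clustering over long polynomial horizons is governed by the worst-case number of faces of the Voronoi diagrams. Several gaps remain. The bounds in Theorem 1(i) differ by a factor $\log k$. For horizons below $k^{2R}$ we have no matching bounds. For $d\ge2$, Theorems 2 and 4 differ by a factor $\ell^{d-1}$. Finally, the degree of our running time grows with the dimensions, so the algorithm is not meant for practical use.

## 5 Proofs

### 5.1 From forecasters to tests

Consider a hypergraph on $N$ vertices, with parameters such that $\mu^2\kappa^R\to\infty$. Fix disjoint vertex sets $V_1,\dots,V_R$ of size $\nu=\lfloor N/R\rfloor$, and identify each with $[\nu]=\{1,\dots,\nu\}$. Take the catalogues of Lemma 2. Present the inputs $x(\mathbf i)$, $\mathbf i\in[\nu]^R$, in lexicographic order. The output is $1$ if the corresponding $R$ vertices form a hyperedge, and $0$ otherwise. Thus $n,T\le N^R$ and $b=O(\log N)$.

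In the planted model, put $A_p=A\cap V_p$ and $B=A_1\times\dots\times A_R$. Call $A$ *good* if every $|A_p|\ge\kappa/(2R)$. By Chebyshev's inequality for the hypergeometric law, this has probability tending to one. For good $A$,

$$|B|\ge\Gamma:=(\kappa/2R)^R .$$

Given a good $A$, the outputs are independent with means $f_A(x(\mathbf i))=\frac12+\frac\mu2\mathbf 1\{\mathbf i\in B\}$. By Lemma 2, $f_A\in\mathcal F(3R\kappa)$.

**Proposition 2** *Suppose that a forecaster satisfies $\mathcal E:=\mathbb E[\Delta(f_A)\mid A\text{ good}]=o(\mu^2\kappa^R)$ in the planted model. Then one run of it, with polynomial extra work, detects $\mathbb G_R(N,\kappa,\mu)$.*

**Proof.** Let $\tau=\mu^2\Gamma/16$, which tends to infinity. Compute the gain of the forecaster over the constant $1/2$,

$$G=\sum_t\Big[(y_t-\tfrac12)^2-(y_t-\hat y_t)^2\Big],$$

and answer "planted" if $G\ge\tau$. In the null model the outputs are fair coins and $G=-\Delta(1/2)$. Lemma 3 bounds the error probability by $e^{-2\tau}$.

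In the planted model with $A$ good, $G=G^\star-\Delta(f_A)$, where

$$G^\star=\sum_{\mathbf i\in B}\Big[\mu(y_{\mathbf i}-\tfrac12)-\tfrac{\mu^2}4\Big].$$

Given $A$, this sum has mean $\mu^2|B|/4\ge4\tau$ and variance at most its mean. So $G^\star<2\tau$ has probability at most $1/\tau$. Apply Lemma 3 given $A$ and average over good $A$. This shows that $\Delta(f_A)\ge\tau$ has probability at most $(\mathcal E+\frac12)/\tau$. Both bounds tend to zero. ∎

For each fixed sequence the expected regret is at most $\mathcal V_a$. Hence, for large $N$,

$$\mathcal E\le\mathcal V_a(3R\kappa)\qquad\text{when }\kappa=\lceil N^{R/a}\rceil .\tag{5.1}$$

### 5.2 Proof of Theorem 3

*Part (i).* Take $\beta=R/a<1/2$ and $\mu=1$. If $\mathcal V_a(k)=o(k^R)$, then (5.1) and Proposition 2 contradict $\mathcal H(R)$.

*Part (ii).* Choose $a'>2R$, and set

$$\kappa=\lceil N^{R/a'}\rceil,\qquad k'=3R\kappa,\qquad J=\big\lceil k'^{\,(a'-a)/(a-1)}\big\rceil,\qquad k=Jk'.$$

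Concatenate $J$ sequences of Section 5.1, with $\mu=1$, on translated copies of the catalogue. The points and centers of Lemma 2 have norm at most $C\nu^2$. If the translations are spaced by more than four times this bound, each point has its nearest center in its own copy. So $J$ rules $f_A$ combine into one rule of $\mathcal F(k)$. The catalogue size and the horizon are at most $Jk'^{\,a'}\le k^a$, and $b=O(\log k)$.

We now build a polynomial-time forecaster for a single sequence. It places that sequence in a uniformly random position. It fills the other positions with independent planted sequences conditioned to be good, and runs the given forecaster. If the input is also planted and good, the $J$ segments are i.i.d. and independent of the position. Therefore $\mathcal E\le\mathcal V_a(k)/J$.

By Proposition 2 and $\mathcal H(R)$, $\mathcal V_a(k)$ is not $o(Jk'^R)$. The quantity $Jk'^R$ has order $k^{1+(a-1)(R-1)/(a'-1)}$. Taking $a'$ close enough to $2R$ proves the claim.

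*Part (iii).* Take $\kappa=\lceil N^{R/a}\rceil$, $k=3R\kappa$ and $\mu=1$. We turn the hypergraph into an i.i.d. sample. For each $\mathbf i\in[\nu]^R$, draw two independent counts:

- $M_{\mathbf i,1}$ is Poisson with mean $\log2$;
- $M_{\mathbf i,0}$ is zero if $\mathbf i$ is a hyperedge, and otherwise is such a Poisson variable conditioned to be positive.

This Poisson law gives mass $1/2$ to zero. So in the null model all the counts are i.i.d. Poisson. In the planted model the same holds given $A$, except that $M_{\mathbf i,0}=0$ on $B$.

List each pair $(x(\mathbf i),y)$ exactly $M_{\mathbf i,y}$ times, in random order. Given its length and $A$, the list is i.i.d. In the null model its law is uniform on $[\nu]^R\times\{0,1\}$. In the planted model it is uniform on this set with $B\times\{0\}$ removed. The regression functions are $1/2$ and $f_A$ respectively.

Let $T=\lfloor\nu^R/4\rfloor$. The length of the list is Poisson with mean at least $\nu^R\log2$, so it exceeds $2T$ with probability tending to one. Train $\hat f$ on the first $T$ pairs. Compute $G$ on the next $T$ pairs, with $\hat y_t=\hat f(x_t)$, and answer "planted" if $G\ge\Gamma/80$.

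Lemma 3 controls the error in the null model. In the planted model with good $A$, write again $G=G^\star-\Delta(f_A)$. Now $4G^\star$ counts the test inputs in $B$. It is binomial with mean at least $\Gamma/9$ for large $N$, so $G^\star\ge\Gamma/40$ with probability tending to one. Moreover,

$$\mathbb E\Delta(f_A)=T\cdot\mathbb E\big(\hat f(X)-f_A(X)\big)^2 .$$

If this is $o(k^R)$, Lemma 3 gives $\Delta(f_A)<\Gamma/80$ with probability tending to one. The test then contradicts $\mathcal H(R)$. ∎

### 5.3 Proof of Theorem 4

Choose $\alpha_1\in(\alpha,1)$ with $(\alpha_1-\alpha)(R-1)<\varepsilon$. Let $\kappa=\lceil N^{R/a}\rceil$ and $\mu^2=\kappa^{-\alpha_1(R-1)}$. If the conclusion fails, (5.1) gives $\mathcal E=o(\mu^2\kappa^R)$. Proposition 2 then detects the model in time $\exp(\kappa^{\alpha+o(1)})$. This contradicts $\mathcal H'(R)$ with exponent $\alpha_1$. ∎

### 5.4 Proof of Theorem 5

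Set

$$\kappa=\lfloor k/3R\rfloor,\qquad\nu=6\kappa^2,\qquad\mu^2=\frac1{9e^2(2D)^{R-1}}.$$

Let $A_1,\dots,A_R$ be independent uniform $\kappa$-subsets of $[\nu]$, and let $B=\prod_pA_p$. Present each input $x(\mathbf i)$ of Lemma 2 once, so that $n,T\le k^{2R}$. Given $B$, the signs $Y_{\mathbf i}=2y_{\mathbf i}-1$ are independent with means $\mu\mathbf 1\{\mathbf i\in B\}$.

Let $P$ be the law of $Y$, and let $L$ be its density with respect to the uniform law on the cube. Norms and inner products refer to the uniform law. We write $F^{=j}$ for the part of degree $j$ of a function $F$.

*Step 1: the density.* We have $L=\mathbb E_B\prod_{\mathbf i\in B}(1+\mu Y_{\mathbf i})$. Let $B'$ be an independent copy of $B$, and let $Z=|A_1\cap A_1'|$. Then

$$\|L^{=j}\|_2^2=\mu^{2j}\,\mathbb E\binom{|B\cap B'|}{j}\le\mu^{2j}\frac{(\mathbb EZ^j)^R}{j!}.$$

A union bound gives $\mathbb P(Z\ge s)\le(\kappa^2/\nu)^s=6^{-s}$. Since $Z^j\le j!\,e^Z$, we get $\mathbb EZ^j\le j!\sum_{s\ge1}(e/6)^s\le j!$ for $j\ge1$. Hence

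$$\|L^{=j}\|_2^2\le(\mu^2j^{R-1})^j.\tag{5.2}$$

Let $L_{\mathbf i}$ be the density conditional on $\mathbf i\in B$. The overlap is then $1+Z'$, where again $\mathbb P(Z'\ge s)\le6^{-s}$. Thus $\mathbb E(1+Z')^j\le j!\,e\,\mathbb Ee^{Z'}\le6\,j!$, and the same computation gives

$$\sum_{j\le D}\|L_{\mathbf i}^{=j}\|_2^2\le2\cdot6^R.\tag{5.3}$$

*Step 2: second moments under $P$.* We use two hypercontractive inequalities [25, Chapter 9]. For $1<q\le2$, any $F$, and any $g$ of degree at most $D$,

$$\|F^{=j}\|_2\le(q-1)^{-j/2}\|F\|_q,\qquad\|g\|_{2q}\le(2q-1)^{D/2}\|g\|_2 .$$

For $1\le j\le2D$, take $F=g^2$ and $q=1+j/(2D)$. This gives $\|(g^2)^{=j}\|_2\le(2D/j)^{j/2}e^j\|g\|_2^2$. With (5.2) and $R\ge2$,

$$|\langle L^{=j},g^2\rangle|\le\big(2De^2\mu^2j^{R-2}\big)^{j/2}\|g\|_2^2\le3^{-j}\|g\|_2^2 .$$

Summing over $j$, and using $L^{=0}=1$, we obtain

$$\mathbb E_P\,g^2\ge\tfrac12\|g\|_2^2.\tag{5.4}$$

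*Step 3: the gain.* Fix the random seed, and let $g=2\hat y-1$ be the rescaled prediction at entry $\mathbf i$. It has degree at most $D$ and does not involve $Y_{\mathbf i}$. Hence $\mathbb E_P[Y_{\mathbf i}g]=\mu(\kappa/\nu)^R\langle L_{\mathbf i},g\rangle$. By (5.3) and (5.4),

$$\mathbb E_P\big[Y_{\mathbf i}^2-(Y_{\mathbf i}-g)^2\big]\le2\mu(\kappa/\nu)^R\sqrt{2\cdot6^R}\,\|g\|_2-\tfrac12\|g\|_2^2\le4\mu^26^R(\kappa/\nu)^{2R}.$$

The sum of these gains over the $\nu^R$ entries is at most $4\mu^2$. The prediction $\mu\mathbf 1_B$ has expected gain $\mu^2\kappa^R$, and by Lemma 2 it corresponds to a rule of $\mathcal F(k)$. Returning to the scale of $y$, the expected regret is at least $\mu^2(\kappa^R-4)/4$. ∎

## 6 Appendix

### 6.1 Auxiliary lemma for Theorem 2

We prove Lemma 1 by the random sampling method of [4, 7, 8]. Put $r=\lceil m/2\rceil$. Here constants depend on $m$ only. We use two classical results.

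- *Upper bound theorem* [24]. A polytope in $\mathbb R^{m+1}$ with $N$ facets has at most $CN^{r}$ vertices.
- *$\varepsilon$-net theorem* [13]. Let $H$ be a finite set of affine functions on $\mathbb R^m$, and let $0<\varepsilon\le1$. Some subset of size at most $C\varepsilon^{-2}$ meets every set $\{h\in H:h(x)>z\}$ that has at least $\varepsilon|H|$ elements.

*Step 1: general position.* Let $h_i(x)=2\langle c_i,x\rangle-|c_i|^2-\delta_i$, where $0<\delta_1<\dots<\delta_k$ are small and generic. This proves (a). Let $H=\{h_1,\dots,h_k\}$.

Take a simplex $\Sigma$ with $\mathcal X$ in its interior, and a constant function $h_0$ that is below every $h_i$ on $\Sigma$. In $\mathbb R^{m+1}$, consider the graphs of $h_0,\dots,h_k$ and the $m+1$ vertical hyperplanes through the facets of $\Sigma$. For generic $\delta_i$, no $m+2$ of these hyperplanes have a common point.

*Step 2: dissections.* Choose a vertex $v(F)$ in each face $F$ of an $m$-polytope. Each face is the union of the cones from $v(F)$ over those of its facets that miss $v(F)$. By induction, the polytope is dissected into simplices $\operatorname{conv}\{v(F_0),\dots,v(F_m)\}$. There is at most one simplex for each flag $F_0\subset\dots\subset F_m$ with $\dim F_i=i$. A polytope with $N$ facets has at most $N^m$ flags.

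We also use the following consequence of affinity:

$$\text{if }h'>h\text{ at a point of a simplex, then }h'>h\text{ at one of its vertices.}\tag{6.1}$$

*Step 3: sampling.* For $S\subseteq H$, let

$$P(S)=\{(x,z):x\in\Sigma,\ z\ge h(x)\text{ for all }h\in S\cup\{h_0\}\}.$$

This is a simple polyhedron. Truncating it from above shows that its vertex set $V(S)$ has size at most $C(|S|+1)^r$. For a point $v$, let $w(v)$ be the number of functions in $H$ whose graphs pass strictly above $v$.

Put each $h\in H$ in $S$ independently with probability $p=1/s$. A point $v$ that is a vertex for some choice of $S$ lies in $V(S)$ with probability $p^{i}(1-p)^{w(v)}$. Here $i\le m+1$ counts the graphs of $H$ through $v$. Since $(1-p)e^{p/2}\le1-p/2$, a term-by-term comparison with sampling at rate $p/2$ gives

$$\mathbb E_p\sum_{v\in V(S)}e^{w(v)/2s}\le2^{m+1}\,\mathbb E_{p/2}|V(S)|\le C(k/s)^r.\tag{6.2}$$

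Fix a set $S$ for which the sum is at most this bound.

The nonvertical facets of $P(S)$ project onto polytopes that dissect $\Sigma$. Dissect them by Step 2, taking for $v(F)$ a vertex of $F$ with the smallest $w$. By simplicity, each $v\in V(S)$ begins at most $(m+1)!$ flags.

Let $\sigma$ be the simplex of a flag that begins at $v$, in the facet of $h$. Every vertex of $\sigma$, lifted to that facet, has $w\le w(v)$. At a point of $\mathcal X\cap\sigma$, the maximizer over $H$ is either $h$ or strictly above $h$. By (6.1), all these maximizers lie in a list $H_\sigma\subseteq H$ with

$$|H_\sigma|\le1+(m+1)w(v).$$

*Step 4: refinement.* If $|H_\sigma|\le s$, keep $\sigma$. Otherwise take an $\varepsilon$-net $S'$ of $H_\sigma$, with $\varepsilon=s/((m+1)|H_\sigma|)$. Cut $\sigma$ according to the maximizer in $S'$, and dissect the pieces by Step 2.

At each vertex of a new simplex, no function of $S'$ exceeds $\max S'$. So fewer than $s/(m+1)$ functions of $H_\sigma$ do. By (6.1), at most $s$ functions of $H$ win at the points of $\mathcal X$ in a new simplex. The number of simplices that come from $\sigma$ is at most

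$$C|S'|^{m+1}\le C\big(1+w(v)/s\big)^{2m+2}\le Ce^{w(v)/2s}.$$

By (6.2), there are at most $C(k/s)^r$ simplices in all.

*Step 5: boundaries.* Choose a vector $\xi$ that is parallel to no facet of these simplices. If $\xi$ is short enough, no segment $(x,x+\xi]$ with $x\in\mathcal X$ meets a facet hyperplane. Then $x+\xi$ is interior to exactly one simplex, and that closed simplex contains $x$. The interiors of the simplices, translated by $-\xi$, satisfy (b). ∎

### 6.2 Auxiliary lemmas for Theorems 3–5

**Lemma 2** *For $\nu\ge2$, there are explicit catalogues $\mathcal X_j$ of $\nu^{r_j}$ points with $O(\log\nu)$ bits, and a bijection $\mathbf i\mapsto x(\mathbf i)$ from $[\nu]^R$ to $\prod_j\mathcal X_j$, with the following property. For all nonempty $A_1,\dots,A_R\subseteq[\nu]$ of size at most $\kappa$ and all $\mu\in[0,1]$, some $f\in\mathcal F(3R\kappa)$ satisfies*

$$f(x(\mathbf i))=\tfrac12+\tfrac\mu2\,\mathbf 1\{\mathbf i\in A_1\times\dots\times A_R\}.$$

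*All features and centers have norm at most $C\nu^2$.*

**Proof.** Assign $r_j$ of the $R$ indices to mode $j$. Consider one mode, of dimension $m$, with $r=\lceil m/2\rceil$ indices. We build a codebook of at most $3r\kappa$ centers, some of them *marked*. The center nearest to the feature of $(i_1,\dots,i_r)$ will be marked exactly when every $i_p\in A_p$. The lemma then follows by setting $\Theta=(1+\mu)/2$ when all $d$ centers are marked, and $\Theta=1/2$ otherwise.

*Even dimension $m=2r$.* Use the features

$$x=(i_1,i_1^2,\dots,i_r,i_r^2).$$

For each $p$, and each pair $u<u'$ of consecutive elements of $A_p\cup\{0,\nu+1\}$, define the affine function

$$q(x)=x_{2p}-(u+u')x_{2p-1}+(u+\tfrac12)(u'-\tfrac12).$$

At a feature, $q(x)=(i_p-u-\frac12)(i_p-u'+\frac12)$. This is negative exactly when $u<i_p<u'$. So all the functions $q$ are positive at $x$ exactly when every $i_p\in A_p$. Also $\frac14\le|q(x)|\le\nu^2$ at each feature, and $1\le|\nabla q|^2\le10\nu^2$.

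Let $o$ be a feature at which all the $q$ are positive. Let $o_q=o-2q(o)\nabla q/|\nabla q|^2$ be its reflection in the hyperplane $\{q=0\}$. Then

$$|x-o_q|^2-|x-o|^2=\frac{4\,q(o)\,q(x)}{|\nabla q|^2}.\tag{6.3}$$

At a feature, this difference has the sign of $q(x)$, and its absolute value is at least $1/(40\nu^2)$. Take $o$ and all the $o_q$ as centers, and mark only $o$. There are at most $r(\kappa+1)+1\le3r\kappa$ centers.

*Odd dimension $m=2r-1$.* Apply the even construction to the first $r-1$ indices. (For $r=1$ there are no functions $q$.) Append the coordinate $\delta i_r$ to each feature, where $\delta=1/(7\nu^2)$. Use the *outer* centers $(o_q,0)$, and the *axial* centers $(o,\delta z)$ for $z\in A_r+\{-1,0,1\}$. Mark the axial centers with $z\in A_r$.

The last coordinate adds at most $\delta^2\nu^2=1/(49\nu^2)$ to any squared distance between a feature and a center. This is less than the gap in (6.3). So the nearest center is axial exactly when $i_p\in A_p$ for all $p<r$.

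In that case the nearest center minimizes $|i_r-z|$. If $i_r\in A_r$, it is the marked center $z=i_r$. If $i_r\notin A_r$, each $z\in A_r$ is strictly beaten by $z-1$ or $z+1$, so the nearest center is unmarked. There are at most $(r-1)(\kappa+1)+3\kappa\le3r\kappa$ centers.

In both cases, the bound on the norms follows from $|o_q-o|\le2\nu^2$. ∎

**Lemma 3** *Suppose that each $y_t\in[0,1]$ has conditional mean $f(x_t)$, given the past, $x_t$ and $\hat y_t$. Then for $\tau>0$,*

$$\mathbb P(\Delta(f)\le-\tau)\le e^{-2\tau},\qquad\mathbb P(\Delta(f)\ge\tau)\le\frac{\mathbb E\Delta(f)+1/2}{\tau}.$$

**Proof.** Let $v_t=\hat y_t-f(x_t)$. Then

$$-2\Delta(f)=\sum_t\big[4v_t(y_t-f(x_t))-2v_t^2\big].$$

By Hoeffding's lemma, the exponential of each term has conditional mean at most one. Hence $\mathbb Ee^{-2\Delta(f)}\le1$, which gives the first bound. Integrating that bound shows that the negative part of $\Delta(f)$ has mean at most $1/2$. Markov's inequality for the positive part gives the second bound. ∎
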